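\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{xspace}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\LW}{\mathrm{LW}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\Pay}{\mathrm{Pay}}
\newcommand{\luvcg}{\mbox{\textsf{LU-VCG}}\xspace}

\title{Truthful Abstract Mechanisms with First-Price Pacing Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Budget pacing comes with a familiar trade-off. Under VCG payments, pacing is a best response, but equilibria can be multiple and are PPAD-hard to find. Under pay-your-bid payments, the pacing equilibrium is unique and solves a convex program, but buyers gain by deviating from it. We show that one mechanism can have the advantages of both. We consider quasi-linear buyers whose budgets hold in expectation, whose valuations are linear over arbitrary compact feasible sets with free disposal, and whose nonzero per-unit values lie in a known range $[1,H]$.

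The mechanism is VCG with a small reserve and independent log-uniform weights on the buyers. It is truthful, yet at every bid profile each buyer's expected payment is exactly what she would pay under pay-your-bid pricing of the weighted bids. After a small modification that makes truthfulness strict, the unrestricted bidding game has a unique Bayes--Nash equilibrium, up to bids that never win, for every finitely supported prior over values and budgets. This equilibrium is a pacing equilibrium, solves an Eisenberg--Gale-type convex program, and is reached by spending-based updates. Its liquid welfare is within a factor $\ln H+O(\ln\ln H)$ of optimal. We prove that this factor is best possible in the worst case over feasible sets, including its leading constant: every mechanism with voluntary participation that does not know the budgets in advance has a market with no equilibrium, or with an equilibrium that loses a factor $\ln H$.
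\end{abstract}

\section{Introduction}\label{sec:intro}

An advertiser on a large platform takes part in a great many auctions and pays for all of them out of one budget. The usual way to respect that budget is \emph{pacing}: all of her bids are multiplied by a common number between zero and one, which is lowered only as far as the budget requires. Each buyer's spending depends on the multipliers of the others, so the multipliers have to be determined together. The result is a \emph{pacing equilibrium}.

A platform would like two things from this equilibrium. It should be a reliable prediction, meaning that it is unique, computable, and reached by ordinary budget controllers. It should also be stable against the buyers themselves, so that none of them would do better by bidding in some other way.

The two standard payment rules each provide one of these. In second-price auctions, and more generally in truthful mechanisms, pacing is a best response and pacing equilibria are Nash equilibria \citep{balseiro2015,babaioff2021,conitzer2022second}. However, second-price markets can have several equilibria, and even approximating one is PPAD-hard \citep{chen2024,chenli2025,liu2026}. In first-price auctions the pacing equilibrium is unique and solves a convex program \citep{conitzer2022first}. It is not a Nash equilibrium, since an unpaced buyer pays her entire value. Its economic justification is that it is a market equilibrium.

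\citet{afiouni2026} recently carried the first-price theory far beyond single-item auctions. For mechanisms that maximize the total bid over a convex feasible set and charge buyers their bids, they prove uniqueness, a convex-program characterization, and a factor-$2$ guarantee for liquid welfare. They also show that the market-equilibrium interpretation already fails in position auctions. In the general environments that they study, the well-behaved pacing equilibrium is therefore supported neither by best responses nor by prices. This leads to our question:
\begin{quote}
\textit{In a general allocation environment, can the structure of first-price pacing be obtained from a mechanism in which pacing is a best response, and how much welfare must be given up?}
\end{quote}
We show that it can, and we determine the worst-case cost as a function of the range of values, up to lower-order terms.

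\subsection{Contributions}

Throughout, buyers are quasi-linear and their budgets constrain expected payments. Valuations are linear over compact feasible sets with free disposal, and nonzero per-unit values lie in a known interval $[1,H]$. Values and budgets may be private and drawn from any finitely supported prior, with arbitrary correlation.

\subsubsection{A barrier for every mechanism.}
The factor-$2$ guarantee of pay-your-bid pacing cannot be kept once buyers are strategic. Take any mechanism with voluntary participation that does not know the budgets in advance, although it may ask for them. For integer $H\ge20$, there is a market in which it has either no equilibrium or an equilibrium that loses a factor $\ln H$ of the optimal liquid welfare (Theorem~\ref{thm:lower}). For truthful mechanisms, the same loss occurs at a pacing equilibrium of a complete-information market.

\subsubsection{A truthful mechanism with first-price payments.}
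Our main tool is an identity. Multiply each buyer's bid by an independent weight whose logarithm is uniform on a suitable interval, and run weighted VCG with a reserve. At every bid profile and for every feasible set, each buyer's expected VCG payment equals her expected weighted bid for what she receives (Theorem~\ref{thm:identity}). The mechanism, which we call \luvcg, is truthful for every realization of the weights. In expectation it spends budgets exactly as a pay-your-bid mechanism does.

\subsubsection{A unique equilibrium with the optimal worst-case guarantee.}
The pacing equilibrium of \luvcg is the unique solution of a convex program. It is also the only Bayes--Nash equilibrium of the game in which buyers may submit arbitrary randomized bids, up to bids that never win (Theorem~\ref{thm:unique}). Its revenue, and hence its liquid welfare, is within a factor $\ln H+O(\ln\ln H)$ of the optimal liquid welfare (Theorem~\ref{thm:welfare}). This matches the barrier to leading order. In the worst case, therefore, truthfulness, uniqueness and tractability cost essentially nothing beyond the cost of strategic bidding itself. In thick markets the guarantee improves to nearly $2$.

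\subsubsection{Computation from realized spending.}
If each buyer adjusts her multiplier using her own realized payments, the mean squared distance to the equilibrium after $T$ rounds is $O(1/T)$ (Theorem~\ref{thm:dynamics}). This gives a randomized approximation scheme whose number of rounds is polynomial in the number of types, the inverse accuracy, the value-to-budget ratio, and the inverse of the smallest type probability.

\subsection{Implications for Platform Design}

The difficulty of second-price pacing is not a consequence of truthfulness. A platform that can already maximize total bids over its constraints can use the same routine to run a truthful mechanism with a single, computable equilibrium. It needs to know the range of values, but it needs neither the budgets nor the prior.

The price is substantial randomization. Our optimality claim concerns the worst case over feasible sets. For thin single-item auctions our guarantee is still logarithmic, whereas second-price pacing equilibria lose only a factor $2$ \citep{aggarwal2019,babaioff2021}. The mechanism is most attractive when constraints are complex, or when each opportunity has many plausible winners.

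\subsection{Additional Related Literature}

The convex program below is that of \citet{conitzer2022first} and \citet{afiouni2026}, with an expectation and a reserve added. Our welfare proof uses the split into paced and unpaced buyers found in the latter paper. That paper, following \citet{borgs2007}, also perturbs bids multiplicatively in order to make payments continuous. Small perturbations leave second-price pacing PPAD-hard \citep{chen2024}. What is new here is that one particular large perturbation turns VCG payments into first-price payments.

\citet{babaioff2021} prove that pacing is a best response in every truthful mechanism, and that such equilibria exist under suitable tie-breaking. Their Lagrangian argument underlies our Lemma~\ref{lem:br}. Their welfare bounds are for additive valuations. \citet{afiouni2026b} obtain uniqueness and convergence in second-price markets under conditions on the competition among buyers. We change the mechanism and need no such condition. \citet{balseiro2023} prove revenue equivalence for budgeted buyers across standard single-item auctions. That result compares symmetric equilibria, whereas our identity holds at every bid profile. \citet{filos2026} show that deciding whether a pure equilibrium exists is NP-hard when buyers choose multipliers strategically in first-price auctions.

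The ingredients of \luvcg are classical. Weighted VCG mechanisms are the affine maximizers of \citet{roberts1979}. Prices drawn on a logarithmic scale are a standard route to logarithmic revenue guarantees \citep{likhodedov2005,balcan2008}. Random posted prices give strict incentives \citep{becker1964}. \citet{mehta2022} uses randomization to improve welfare under autobidding.

Liquid welfare is due to \citet{dobzinski2014}; see \citet{kroll2026} for recent equilibrium guarantees. Our lower bound combines the revenue calculation of \citet{myerson1981} with an idea that \citet{caragiannis2018} used to prove a bound of $2-1/n$ for one divisible resource: impose budgets that leave an equilibrium intact. A separate line of work designs mechanisms in which reporting budgets truthfully is a dominant strategy \citep{dobzinski2014,fotakis2019}. Those guarantees concern one designated equilibrium. Ours concern all equilibria.

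\section{Model}\label{sec:model}

There are $n$ buyers and $m$ auctions. Auction $j$ has a finite set $A_j$ of \emph{coordinates}, each owned by one buyer, and a nonempty compact feasible set $X_j\subseteq\mathbb R_{\ge0}^{A_j}$. We assume \emph{free disposal}: setting some coordinates of a feasible point to zero gives a feasible point. We also assume that every coordinate is positive at some feasible point. Given per-unit bids $b_a$, we write $b_i(x)=\sum_{a\text{ owned by }i}b_ax_a$, and likewise for values.

Buyer $i$ has a finite set $\Theta_i$ of types, and $\Theta$ is the disjoint union of these sets. A type $\theta\in\Theta_i$ has a budget $B_\theta>0$ and a value $v_{\theta,a}\in\{0\}\cup[1,H]$ for each coordinate $a$ that $i$ owns. Values add across auctions, and $\bar V$ is an upper bound on the total value of any type. The type profile is drawn from a common prior, under which $\theta$ has marginal probability $\pi_\theta>0$. A \emph{market} consists of the auctions, the types and the prior. It has \emph{complete information} if every buyer has one type.

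A mechanism maps the buyers' messages to a random feasible outcome and payments. It is \emph{truthful} if messages are bids and bidding her values is a dominant strategy, in expectation, for a quasi-linear buyer without a budget. It has \emph{voluntary participation} if each buyer has a message that guarantees her zero payment.

\begin{definition}[Equilibrium]
A strategy profile assigns a distribution over messages to every type. It is an \emph{equilibrium} if the distribution of each type $\theta$ maximizes her expected value minus payment among all distributions with expected payment at most $B_\theta$. Both expectations are conditional on $\theta$.
\end{definition}

For $\alpha\in(0,1]^\Theta$, let $P_\theta(\alpha)$ be the expected total payment of type $\theta$, conditional on $\theta$, when every type $\theta'$ bids $\alpha_{\theta'}v_{\theta'}$.

\begin{definition}[Pacing equilibrium]
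A vector $\alpha$ is a \emph{pacing equilibrium} if $P_\theta(\alpha)\le B_\theta$ for all $\theta$, with equality whenever $\alpha_\theta<1$. It is a \emph{$\gamma$-approximate} pacing equilibrium if $P_\theta(\alpha)\le(1+\gamma)B_\theta$ for all $\theta$, and $\alpha_\theta\ge1-\gamma$ whenever $P_\theta(\alpha)\le(1-\gamma)B_\theta$.
\end{definition}

With complete information these are the notions of \citet{afiouni2026}. An \emph{allocation rule} $z$ maps type profiles to lotteries over feasible outcomes. Its \emph{liquid welfare} is
\[
\LW(z)=\sum_{\theta\in\Theta}\pi_\theta\min\bigl\{B_\theta,\ \E[v_\theta(z)\mid\theta]\bigr\},
\]
and $\OPT$ is the largest liquid welfare of any allocation rule.

The model includes the following settings.
\begin{itemize}
\item \emph{Standard platform formats.} In single-item auctions, position auctions, matching and shared-capacity allocation, a coordinate is a pair consisting of a buyer and an item, slot or resource.
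\item \emph{Arbitrary valuations over finitely many options.} Use one coordinate for each buyer and each bundle or project that she could receive. Any joint constraint that allows buyers to be excluded is permitted.
\item \emph{Values known up to a factor.} Suppose that the platform knows a scale $\ell_a>0$ with $v_{\theta,a}\in\{0\}\cup[\ell_a,H\ell_a]$. Changing the unit of coordinate $a$ gives our model. Thus $H$ measures the platform's uncertainty about each value, not the spread of values across buyers.
\end{itemize}

\section{A Welfare Barrier for Strategic Buyers}\label{sec:lower}

Plain VCG has no liquid welfare guarantee in general, even when $H=1$. Suppose that the platform can serve buyers $1$ and $2$ together, or buyer $3$ alone. All values are $1$, and the budgets are $\eta,\eta,1$. Under truthful bidding, buyers $1$ and $2$ win and pay nothing. This is an equilibrium, and its liquid welfare is $2\eta$ while $\OPT\ge1$.

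The reason is that a buyer who is charged little can behave as if she were rich. No mechanism escapes this problem, because no mechanism can always charge buyers a large share of their values.

\begin{theorem}[Lower bound]\label{thm:lower}
For every integer $H\ge20$ there is a single auction with $H^7$ buyers for which the following hold.
\begin{enumerate}
\item Consider any mechanism with voluntary participation. It may use arbitrary messages and may depend on the distribution of values, but not on the budgets. There is a market with independent types in which the mechanism has either no equilibrium or an equilibrium with liquid welfare at most $\OPT/\ln H$.
\item For any truthful and individually rational mechanism that does not depend on the budgets, there is a complete-information market with a pacing equilibrium whose liquid welfare is at most $\OPT/\ln H$.
\end{enumerate}
\end{theorem}

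The theorem does not conflict with the factor $2$ of pay-your-bid pacing, which assumes that unpaced buyers do not shade their bids. It shows that this assumption cannot be removed by redesigning the mechanism.

\section{VCG with Log-Uniform Weights}\label{sec:mech}

Fix $\varepsilon\in(0,1/2]$ and set
\[
r=\Bigl(\frac{\varepsilon}{2(1+\ln H)}\Bigr)^2,\qquad L=\ln\frac Hr .
\]
Since $r(1+\ln H)\le\varepsilon/2$ and $r\ln(1/r)\le2\sqrt r/e\le\varepsilon/e$, we have
\begin{equation}\label{eq:param}
L\ge1,\qquad r(1+L)\le\varepsilon .
\end{equation}
The platform runs Algorithm~\ref{alg:mech} independently in each auction. Ties are broken by any fixed measurable rule.

\begin{algorithm}[h]
\caption{\luvcg in auction $j$}\label{alg:mech}
\begin{algorithmic}[1]
\Require Bids $b_a\in[0,H]$ for $a\in A_j$
\State With probability $1-\varepsilon$ set $Y=X_j$. Otherwise pick $a\in A_j$ uniformly, and let $Y$ be the set of points of $X_j$ that vanish outside $a$.
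\State Draw independent weights $t_1,\dots,t_n$, each with density $1/(Lt)$ on $[r/H,1]$.
\State Allocate a point $x\in Y$ that maximizes $\sum_it_ib_i(x)-r\|x\|_1$, and let $W$ be the maximum.
\State For each $i$, let $W_{-i}$ be the same maximum over the points of $Y$ that give $i$ nothing.
\State Charge buyer $i$ the amount $p_i=b_i(x)-(W-W_{-i})/t_i$.
\end{algorithmic}
\end{algorithm}

Steps 3--5 are weighted VCG with a per-unit reserve $r$. They require $n+1$ linear maximizations over the feasible set. Step 1 occasionally replaces the auction by a posted-price offer of one coordinate. Its only purpose is to rule out equilibria that rest on indifference.

\subsection{Payment Equivalence}\label{sec:identity}

Consider the pay-your-bid mechanism that performs Steps 1--3 and then charges buyer $i$ her weighted bid $t_ib_i(x)$. This is a bid-maximizing pay-your-bid mechanism with a reserve, smoothed by multiplicative perturbations. The next theorem says that it has the same expected payments as \luvcg.

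For a buyer $i$, fix the bids, the set $Y$ and the weights of the other buyers. Let $S_i(s)$ be the value of $W-W_{-i}$ when $t_i$ is replaced by $s\ge0$.

\begin{theorem}[Payment equivalence]\label{thm:identity}
For every realization of $Y$ and the weights, \luvcg is truthful and satisfies $0\le p_i\le b_i(x)$. Moreover, for every profile of bids in $[0,H]$, every $Y$, and all weights of the other buyers,
\begin{equation}\label{eq:identity}
\E_{t_i}[p_i]\;=\;\frac{S_i(1)}{L}\;=\;\E_{t_i}\bigl[t_i\,b_i(x)\bigr].
\end{equation}
\end{theorem}

For example, a lone buyer who bids $b\ge r$ for one item faces the random price $r/t$, and pays $(b-r)/L$ in expectation. Charging her $tb$ whenever $tb>r$ gives the same amount. By the theorem, the two rules continue to agree under arbitrary competition and arbitrary constraints. Hence they have the same pacing equilibria. Any condition on expected payments, such as the opponent inverse monotonicity of \citet{afiouni2026}, holds for one exactly when it holds for the other.

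\begin{remark}[The distribution is forced]
No other continuous positive density $\nu$ on $[r/H,1]$ makes the two expected payments equal. Let $M(s)=\int_s^1\nu(t)/t\,dt$. For a lone buyer who bids $r/s$, equality reads $sM(s)=\int_s^1t\nu(t)\,dt$. Differentiating gives $M=-s(1-s)M'$. So $M$ is proportional to $(1-s)/s$, and $\nu=-sM'$ is proportional to $1/s$.
\end{remark}

\subsection{Equilibrium via Convex Programming}\label{sec:cp}

Let $\Phi(\alpha)$ be the expectation of $W$, summed over auctions, when every type $\theta$ bids $\alpha_\theta v_\theta$. The expectation is over the types and the mechanism's randomness. As an average of maxima of affine functions, $\Phi$ is convex. Consider
\begin{equation}\tag{CP}\label{eq:cp}
\min_{\alpha\in(0,1]^\Theta}\ F(\alpha):=\Phi(\alpha)-\sum_{\theta\in\Theta}\pi_\theta B_\theta\ln\alpha_\theta .
\end{equation}

A bid of at most $r$ on a coordinate almost surely wins none of it. We therefore call two bid vectors $b$ and $b'$ \emph{equivalent} if $\max\{b_a,r\}=\max\{b'_a,r\}$ for every $a$.

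\begin{lemma}[Every best response is paced]\label{lem:br}
Fix a type $\theta$ and arbitrary strategies of the other buyers in \luvcg. There is an $\alpha\in(0,1]$ such that the bid $\alpha v_\theta$ has expected payment at most $B_\theta$, with equality if $\alpha<1$. For any such $\alpha$, this bid is a best response, and every best response is almost surely equivalent to it.
\end{lemma}

\begin{theorem}[Unique equilibrium]\label{thm:unique}
In every market, \eqref{eq:cp} has a unique minimizer $\alpha^*$, and the following hold for \luvcg.
\begin{enumerate}
\item The vector $\alpha^*$ is the unique pacing equilibrium.
\item The bids $\alpha^*_\theta v_\theta$ form an equilibrium.
\item In every equilibrium, each type $\theta$ almost surely submits a bid equivalent to $\alpha^*_\theta v_\theta$. Her expected value and payment are the same in all equilibria.
\end{enumerate}
\end{theorem}

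The tie-breaking rule is fixed in advance. It does not have to be chosen together with the equilibrium, as it does for general truthful mechanisms \citep{babaioff2021}.

\subsection{Liquid Welfare Guarantees}\label{sec:welfare}

The weights are costly because any one buyer rarely has a weight close to $1$. Among many competing buyers, some buyer does. The following definition lets us treat thin and thick markets together.

\begin{definition}[Diffuse allocation rules]
A \emph{$K$-lottery} in an auction is specified by disjoint groups of $K$ buyers each, and a bundle $z_i$, possibly zero, for each of these buyers. Choosing any one buyer from each group and giving the chosen buyers their bundles must be feasible. The lottery chooses uniformly in each group. An allocation rule is \emph{$K$-diffuse} if, at every type profile and in every auction, it is a mixture of $K$-lotteries.
\end{definition}

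Every allocation rule is $1$-diffuse. For a single indivisible item and $K\le n$, a lottery is a mixture of $K$-lotteries whenever no buyer wins with probability above $1/K$. This holds because the vertices of $\{y\in[0,1]^n:\sum_iy_i\le K\}$ are indicators of sets of at most $K$ buyers.

Let $\LW^*$ be the liquid welfare at the equilibrium of \luvcg, and let $\Rev=\sum_\theta\pi_\theta P_\theta(\alpha^*)$ be its revenue.

\begin{theorem}[Welfare and revenue]\label{thm:welfare}
In every market $\LW^*\ge\Rev$. Moreover, every $K$-diffuse allocation rule $z$ satisfies
\[
\LW(z)\le\Bigl(1+\frac{1+L/K}{(1-\varepsilon)^2}\Bigr)\Rev .
\]
\end{theorem}

Suppose that some optimal allocation rule is $K$-diffuse, with $K$ much larger than $L$, and that $\varepsilon$ is small. Then the factor is close to the $2$ of pay-your-bid pacing. For the general case, take $K=1$ and $\varepsilon=1/\ln H$, so that $L=\ln H+O(\ln\ln H)$. Together with Theorems~\ref{thm:lower} and~\ref{thm:unique}, this gives the following.

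\begin{corollary}[Optimal worst-case price of anarchy]
Consider mechanisms that have voluntary participation, do not depend on the budgets, and have an equilibrium in every market. As $H\to\infty$, the best achievable worst-case ratio of $\OPT$ to equilibrium liquid welfare, over all feasible sets, markets and equilibria, is $\ln H+O(\ln\ln H)$. It is attained, up to the lower-order term, by \luvcg.
\end{corollary}

\section{Computation via Adaptive Bidding}\label{sec:dynamics}

By Theorem~\ref{thm:identity}, realized VCG payments give unbiased estimates of the gradient of $F$. Ordinary feedback on spending is therefore a stochastic gradient method. A type with $B_\theta\ge\bar V$ is never paced, so we may assume that $B_\theta\le\bar V$.

\begin{algorithm}[h]
\caption{Spending-based updates}\label{alg:dyn}
\begin{algorithmic}[1]
\State Set $\alpha_\theta\gets1$ for all $\theta$
\For{$s=1,\dots,T$}
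\State Draw a type profile and run \luvcg in all auctions on the bids $\alpha_\theta v_\theta$
\For{each realized type $\theta$, with realized total payment $p$}
\State $\alpha_\theta\gets$ the projection of $\alpha_\theta-\dfrac{p-B_\theta}{s\,\pi_\theta B_\theta\,\alpha_\theta}$ onto $[B_\theta/\bar V,1]$
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Convergence]\label{thm:dynamics}
After $T$ rounds of Algorithm~\ref{alg:dyn},
\[
\E\sum_\theta\pi_\theta B_\theta(\alpha_\theta-\alpha^*_\theta)^2\le\frac1T\sum_\theta\frac{\bar V^2}{B_\theta}.
\]
For $\gamma,\delta\in(0,1)$, the last iterate is a $\gamma$-approximate pacing equilibrium with probability at least $1-\delta$ once
\[
T\ge\frac{|\Theta|^2}{\gamma^2\,\delta\,\min_\theta\pi_\theta}\Bigl(\frac{\bar V}{\min_\theta B_\theta}\Bigr)^4 .
\]
\end{theorem}

By comparison, second-price pacing is PPAD-hard for constant $\gamma$ in complete-information markets whose nonzero values and budgets are constants \citep{chenli2025}.

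\section{Conclusion}

Truthful mechanisms make pacing a best response, and pay-your-bid mechanisms make it predictable. With log-uniform weights and a reserve, the two have the same expected payments. The convex-program theory of first-price pacing then describes the unique equilibrium of fully strategic buyers, for arbitrary constraints with free disposal. The resulting welfare loss is logarithmic in the range of values. In the worst case, no voluntary mechanism that must learn budgets from the buyers does asymptotically better over all of its equilibria.

Two questions remain open here. Our lower bound uses many winners per auction, and it would be useful to know the best guarantee compatible with a unique equilibrium as a function of that number. Also, our identity concerns payments and not delivered values, so it does not give a convex program for buyers with return-on-spend constraints.

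\appendix

\section{Missing Proofs}

\subsection{Missing Proofs from Section~\ref{sec:lower}}

\subsubsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Partition the buyers into $g=H^2$ groups of $k=H^5$ buyers. Each buyer owns one coordinate. The feasible points are the $0/1$ vectors whose support lies within one group. Values are independent on $\{1,\dots,H\}$, with $\Pr[v_i\ge z]=1/z$. A group's expected total value is
\begin{equation}\label{eq:groupvalue}
k\sum_{z=1}^H\frac1z\ \ge\ k\Bigl(\ln H+\frac12\Bigr).
\end{equation}

We prove part (1) first. Start with the market in which every budget is $H$. If it has no equilibrium we are done, so let $\sigma$ be one. For buyer $i$ with value $z$, let $x_i(z)$ be her probability of being served under $\sigma$, let $q_i(z)$ be her expected payment, and let $u_i(z)=zx_i(z)-q_i(z)$.

\emph{Step 1 (payments are small).} Voluntary participation gives $u_i(z)\ge0$. Each type can afford the strategy of any other type of the same buyer. By independence, imitating type $z'$ gives her service probability $x_i(z')$ and payment $q_i(z')$. Hence
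\[
x_i(z)\le u_i(z+1)-u_i(z)\le x_i(z+1).
\]
So $x_i$ is nondecreasing, and
\[
q_i(z)\le\bar q_i(z):=zx_i(z)-\sum_{z'<z}x_i(z'),\qquad\bar q_i(z)\ge0 .
\]
In $\E\,\bar q_i(v_i)$, the coefficient of $x_i(z)$ is $z\Pr[v_i=z]-\Pr[v_i>z]$. This is $0$ for $z<H$ and $1$ for $z=H$. Therefore
\[
\sum_i\E\,\bar q_i(v_i)=\sum_ix_i(H)=H\cdot\E[\text{number of served buyers with value }H].
\]
Let $N_h$ be the number of buyers with value $H$ in group $h$. It has mean $k/H$ and variance at most $k/H$. At most one group is served, and
\[
\E\max_hN_h\le\frac kH+\E\sqrt{\sum_h(N_h-k/H)^2}\le\frac kH+\sqrt{\frac{gk}H}.
\]
Thus $\sum_i\E\,\bar q_i(v_i)\le k+\sqrt{gkH}=k+k/H$.

\emph{Step 2 (lowering the budgets).} The total value delivered never exceeds $kH$. So some group $G^*$ receives expected value at most $kH/g=k/H$ under $\sigma$. Form a second market with the same values. Buyers in $G^*$ keep the budget $H$. Any other buyer $i$ has budget $\bar q_i(z)+1/n$ when her value is $z$.

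The mechanism is unchanged, and $\sigma$ respects the new budgets. A deviation with expected payment at most $H$ was already available in the first market. A deviation with a larger expected payment has negative utility. So $\sigma$ is an equilibrium of the second market. Its liquid welfare there is at most
\[
\frac kH+\Bigl(k+\frac kH\Bigr)+1\le k\Bigl(1+\frac3H\Bigr).
\]
Always serving $G^*$ achieves the liquid welfare in~\eqref{eq:groupvalue}. For $H\ge20$ we have $3\ln H/H<1/2$, so $\ln H+1/2>(1+3/H)\ln H$. This proves part (1).

For part (2), let $x_i(v)$ be the probability that $i$ is served under truthful bids $v$. Apply the inequalities of Step 1 with $v_{-i}$ fixed. They show that her expected payment is at most
\[
\bar q_i(v):=v_ix_i(v)-\sum_{z<v_i}x_i(z,v_{-i})\ge0,
\]
and the same calculation gives $\sum_i\E\,\bar q_i(v)\le k+k/H$. Choose $G^*$ as in Step 2. For each profile $v$, consider the complete-information market with values $v$, budgets $H$ in $G^*$, and budgets $\bar q_i(v)+1/n$ elsewhere. The all-ones vector is a pacing equilibrium of this market. Averaged over $v$, its liquid welfare is at most $k(1+3/H)$, while the average of $\OPT$ is at least $k(\ln H+1/2)$. Hence some profile $v$ has the required ratio.
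\end{proof}

\subsection{Missing Proofs from Section~\ref{sec:mech}}

\subsubsection{Proof of Theorem~\ref{thm:identity}}

\begin{proof}
Every set $Y$ in Step 1 is compact and satisfies free disposal. If buyer $i$ has values $v_i$, then
\[
t_i\bigl(v_i(x)-p_i\bigr)=t_iv_i(x)+\sum_{k\ne i}t_kb_k(x)-r\|x\|_1-W_{-i}.
\]
The term $W_{-i}$ does not depend on her bid, and bidding $v_i$ makes $x$ maximize the rest. This proves truthfulness. We have $W\ge W_{-i}$, and deleting $i$'s coordinates from $x$ shows that $W-t_ib_i(x)\le W_{-i}$. Hence $0\le p_i\le b_i(x)$.

Write $S=S_i$. It is a maximum of affine functions of $s$ with bounded slopes $b_i(x)$, so it is convex and Lipschitz. Wherever $S$ is differentiable, every maximizer $x$ has $b_i(x)=S'(s)$. For almost every $t_i$, therefore,
\[
b_i(x)=S'(t_i),\qquad p_i=S'(t_i)-\frac{S(t_i)}{t_i}.
\]
Let $t_0=r/H$. Every coordinate $a$ of buyer $i$ has $t_0b_a-r\le0$, so free disposal gives $S(t_0)=0$. Now
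\[
\E_{t_i}[p_i]=\frac1L\int_{t_0}^1\Bigl(\frac{S'(t)}t-\frac{S(t)}{t^2}\Bigr)dt
=\frac1L\Bigl[\frac{S(t)}t\Bigr]_{t_0}^1=\frac{S(1)}L,
\]
and
\[
\E_{t_i}[t_ib_i(x)]=\frac1L\int_{t_0}^1S'(t)\,dt=\frac{S(1)}L .\qedhere
\]
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:br}}

\begin{proof}
For a bid vector $b$ of type $\theta$, let $\Val(b)$ and $\Pay(b)$ be her expected value and payment, conditional on $\theta$. By~\eqref{eq:identity}, $\Pay(b)$ is a sum over auctions of expectations of $S_i(1)/L$. Each $S_i(1)$ is Lipschitz in $b$, uniformly in the other bids and weights, so $\Pay$ is continuous. Also $\Pay(\alpha v_\theta)\le\alpha\bar V$. If $\Pay(v_\theta)\le B_\theta$, take $\alpha=1$. Otherwise the intermediate value theorem gives $\alpha\in(0,1)$ with $\Pay(\alpha v_\theta)=B_\theta$.

Fix any $\alpha$ as in the statement, and let $\Lambda(b)=\alpha\Val(b)-\Pay(b)$. This is the expected utility of a buyer with values $\alpha v_\theta$ and no budget. By Theorem~\ref{thm:identity}, the bid $\alpha v_\theta$ maximizes that utility in every realization, and so it maximizes $\Lambda$.

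Suppose that $b$ is not equivalent to $\alpha v_\theta$, say at coordinate $a$. With positive probability, Step 1 restricts the auction to $a$. The buyer is then offered a fixed positive quantity at the unit price $r/t_i$, which has positive density on $[r,H]$. With positive probability this price lies strictly between $b_a$ and $\alpha v_{\theta,a}$, and then $b$ does strictly worse. Hence $\Lambda(b)<\Lambda(\alpha v_\theta)$.

Finally, every random bid $b$ with $\E\,\Pay(b)\le B_\theta$ satisfies
\[
\E[\Val(b)-\Pay(b)]=\frac{\E\,\Lambda(b)}\alpha+\Bigl(\frac1\alpha-1\Bigr)\E\,\Pay(b)
\le\frac{\Lambda(\alpha v_\theta)}\alpha+\Bigl(\frac1\alpha-1\Bigr)B_\theta .
\]
The bid $\alpha v_\theta$ attains this bound. Any other best response must have $\E\,\Lambda(b)=\Lambda(\alpha v_\theta)$, and so it is almost surely equivalent to $\alpha v_\theta$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:unique}}

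\begin{proof}
The function $\Phi$ is defined, convex and nonnegative on the whole positive orthant. So $F$ is strictly convex and continuous on $(0,1]^\Theta$, and it tends to infinity when any coordinate tends to zero. It therefore has a unique minimizer $\alpha^*$.

\emph{Part (1).} Fix $\alpha\in(0,1]^\Theta$, a type $\theta$ of buyer $i$, and an auction. Condition on a type profile containing $\theta$, on $Y$, and on the other weights. If $\alpha_\theta$ is replaced by $\alpha'$, then $W$ becomes $W_{-i}+S_i(t_i\alpha'/\alpha_\theta)$. For almost every $t_i$, this is differentiable at $\alpha'=\alpha_\theta$ with derivative $t_ib_i(x)/\alpha_\theta$. Dominated convergence and~\eqref{eq:identity} give
\begin{equation}\label{eq:grad}
\frac{\partial F}{\partial\alpha_\theta}(\alpha)=\pi_\theta\,\frac{P_\theta(\alpha)-B_\theta}{\alpha_\theta}.
\end{equation}
A convex function is differentiable wherever all its partial derivatives exist. So $\alpha$ minimizes $F$ exactly when every derivative in~\eqref{eq:grad} is nonpositive, and is zero if $\alpha_\theta<1$. These are the pacing equilibrium conditions.

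\emph{Part (2).} This follows from part (1) and Lemma~\ref{lem:br}.

\emph{Part (3).} Take any equilibrium. By Lemma~\ref{lem:br}, each type $\theta$ has a multiplier $\alpha_\theta$ such that her bid is almost surely equivalent to $\alpha_\theta v_\theta$. Against the equilibrium strategies, the bid $\alpha_\theta v_\theta$ pays at most $B_\theta$, with equality if $\alpha_\theta<1$.

Weights are at most $1$, so a coordinate with a bid of at most $r$ has a nonpositive coefficient in Step 3. By free disposal, replacing bids by equivalent ones leaves every function $S_i$ unchanged on $[0,1]$. By~\eqref{eq:identity}, it leaves all expected payments unchanged. Hence $\alpha$ is a pacing equilibrium, and $\alpha=\alpha^*$ by part (1).

Almost surely all weights are below $1$, and then coordinates with bids of at most $r$ are not allocated. So the value of type $\theta$ in each auction is almost surely $b_i(x)/\alpha^*_\theta=S_i'(t_i)/\alpha^*_\theta$. This is the same in all equilibria.
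\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:welfare}}

\begin{proof}
The payment $P_\theta(\alpha^*)$ is at most $B_\theta$. By Theorem~\ref{thm:identity} it is also at most the expected value of type $\theta$. Hence $\LW^*\ge\Rev$.

Let $U$ be the set of types with $\alpha^*_\theta=1$. All other types spend their budgets, so
\begin{equation}\label{eq:split}
\LW(z)\le\Rev+Z,\qquad\text{where } Z=\sum_{\theta\in U}\pi_\theta\,\E[v_\theta(z)\mid\theta].
\end{equation}
By~\eqref{eq:identity}, the expected revenue of an auction is $\E\sum_it_ib_i(x)\ge\E\,W$. Since $W\ge0$, this is at least $(1-\varepsilon)\,\E[W\mid Y=X_j]$.

To bound this expectation, fix a type profile, an auction, and a $K$-lottery with bundles $z_i$. Let $w_i=v_i(z_i)$ if the type of $i$ is in $U$, and $w_i=0$ otherwise. In each group, choose the buyer with the largest weight. If her type is in $U$, give her $z_i$ with its zero-value coordinates deleted. Otherwise give her nothing. The resulting point is feasible.

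A type in $U$ bids her values, and her nonzero values are at least $1$. So the reserve on her bundle is at most $rw_i$, and a chosen buyer $i$ contributes at least $(t_i-r)w_i$ to the objective in Step 3. Within a group, the identity of the chosen buyer is uniform and independent of the largest weight $t_{\max}$. Therefore
\[
\E[W\mid Y=X_j]\ge(\E\,t_{\max}-r)\cdot\frac1K\sum_iw_i ,
\]
where the sum runs over the members of all groups. Here $\frac1K\sum_iw_i$ is the expected value that the $K$-lottery gives to types in $U$.

Each $\ln(1/t_i)$ is uniform on $[0,L]$. For $s\in[0,L]$ we thus have $\Pr[\ln(1/t_{\max})>s]=(1-s/L)^K\le e^{-Ks/L}$. Comparing with an exponential variable of rate $K/L$ gives $\E\,t_{\max}\ge K/(K+L)$. By~\eqref{eq:param}, $r\le\varepsilon/(1+L)\le\varepsilon K/(K+L)$. Averaging over the mixture and the type profile, and summing over auctions, we get
\[
\Rev\ge(1-\varepsilon)^2\frac K{K+L}\,Z .
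\]
Substituting this into~\eqref{eq:split} proves the theorem.
\end{proof}

\subsection{Missing Proofs from Section~\ref{sec:dynamics}}

\subsubsection{Proof of Theorem~\ref{thm:dynamics}}

\begin{proof}
We use the standard analysis of stochastic gradient descent for strongly convex functions \citep{nemirovski2009}. Write $\|y\|_w^2=\sum_\theta\pi_\theta B_\theta y_\theta^2$ and $G=\sum_\theta\bar V^2/B_\theta$.

If $\alpha^*_\theta<1$, then $B_\theta=P_\theta(\alpha^*)\le\alpha^*_\theta\bar V$. So $\alpha^*$ lies in the box onto which the algorithm projects. In a given round, let $g_\theta=(p-B_\theta)/\alpha_\theta$ if $\theta$ is realized, and $g_\theta=0$ otherwise. By~\eqref{eq:grad}, $\E[g\mid\alpha]=\nabla F(\alpha)$. Both $p/\alpha_\theta$ and $B_\theta/\alpha_\theta$ lie in $[0,\bar V]$, so $|g_\theta|\le\bar V$. It follows that $\E\sum_\theta g_\theta^2/(\pi_\theta B_\theta)\le G$.

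The optimality of $\alpha^*$ and the convexity of $\Phi$ give
\[
\langle\nabla F(\alpha),\alpha-\alpha^*\rangle
\ge\langle\nabla F(\alpha)-\nabla F(\alpha^*),\alpha-\alpha^*\rangle
\ge\sum_\theta\pi_\theta B_\theta\frac{(\alpha_\theta-\alpha^*_\theta)^2}{\alpha_\theta\alpha^*_\theta}
\ge\|\alpha-\alpha^*\|_w^2 .
\]
Let $D_s$ be the expectation of $\|\alpha-\alpha^*\|_w^2$ after $s$ rounds. Projection onto the box does not increase this distance, so
\[
D_s\le\Bigl(1-\frac2s\Bigr)D_{s-1}+\frac G{s^2}.
\]
Thus $D_1\le G$. For $s\ge2$, the bound $D_{s-1}\le G/(s-1)$ implies $D_s\le\frac Gs\bigl(\frac{s-2}{s-1}+\frac1s\bigr)\le\frac Gs$. This proves the first claim.

For the second claim, let $B_{\min}=\min_\theta B_\theta$ and $\pi_{\min}=\min_\theta\pi_\theta$. By Cauchy--Schwarz,
\[
\E\|\alpha-\alpha^*\|_1^2\le\frac{|\Theta|}{\pi_{\min}B_{\min}}\cdot\frac GT\le\frac{|\Theta|^2\bar V^2}{\pi_{\min}B_{\min}^2T}.
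\]
For the stated $T$, Markov's inequality gives $\|\alpha-\alpha^*\|_1<\gamma B_{\min}/\bar V\le\gamma$ with probability at least $1-\delta$.

By~\eqref{eq:identity}, $LP_\theta$ is the expected difference between two sums over auctions: the sum of $W$ evaluated at $t_i=1$, and the sum of $W_{-i}$. Each sum is nondecreasing and $\bar V$-Lipschitz in each multiplier, so their difference is $\bar V$-Lipschitz in each multiplier. Since $L\ge1$, on the event above we have $|P_\theta(\alpha)-P_\theta(\alpha^*)|<\gamma B_\theta$ for all $\theta$. Hence $P_\theta(\alpha)\le(1+\gamma)B_\theta$. If $P_\theta(\alpha)\le(1-\gamma)B_\theta$, then $P_\theta(\alpha^*)<B_\theta$. In that case $\alpha^*_\theta=1$, and so $\alpha_\theta\ge1-\gamma$.
\end{proof}

\end{document}
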